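# WHEN ORDER FORCES THE CHOICE: A SQUARE-ROOT THRESHOLD FOR ORDER-PRESERVING SURROGATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Order-preserving Bayesian optimization chooses its next query with a surrogate trained to reproduce the order of past evaluations. Many surrogates may reproduce that order exactly, and they need not choose the same candidate. We ask how many evaluations force all of them to agree, and we answer this for affine surrogates in the noiseless Gaussian single-index model of dimension $d$. After $d+\lambda\sqrt d$ evaluations, the choice between two candidates is forced with limiting probability $2\Phi(-c_\star/\lambda)$, where $c_\star\approx6.185$ is explicit in terms of Chernoff's distribution. For a growing, subexponential pool of $N$ candidates and $d+\lambda\sqrt{d\log N}$ evaluations, the limit is $e^{-2c_\star/\lambda}$. Both laws follow from one geometric theorem: the scores that order-preserving surrogates can give to fresh candidates fill a Euclidean ball of known radius. The theorem also yields sharp thresholds for rank-based acquisition and for fitting a noisy order, and shows that ensembles become unanimous before the choice is forced.

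## 1 INTRODUCTION

Black-box optimization with expensive evaluations relies on a surrogate to choose among unevaluated candidates. This choice depends only on how the candidates are ordered, so the surrogate can be trained on ranks (Malherbe et al., 2016). Order-Preserving Bayesian Optimization (OPBO; Anonymous, 2026) does so with Pairwise and ListMLE losses, and it explores through disagreement within an ensemble.

The OPBO paper analyzes particular estimators in a Gaussian single-index model. It notes that without noise, and with an affine link, $d+1$ values identify the latent direction and settle every later selection. An unknown increasing link changes this. The data then leave a whole cone of directions, each of which explains every observation exactly. When does the observed order force all of these directions to select the same candidate?

Existing results locate the answer only up to factors multiplying $d$. Work on inference from comparisons gives sample bounds of the form $d\,\mathrm{polylog}(d)$ (Kane et al., 2017; Hopkins et al., 2020), as do bounds on the angular size of the consistent set (Pan et al., 2026). They do not say whether losing the values costs a constant factor, a lower-order term, or nothing.

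We show that it costs $\Theta(\sqrt d)$ additional evaluations for a fixed pool. We determine the limiting selection failure curve of the worst consistent surrogate, for fixed and for subexponentially growing pools. The constant is a functional of the ordered performance curve of the latent scores. We then find the exact threshold below which a consistent ensemble can give a typical candidate positive acquisition value. Finally, for $d^{1/3}\ll n-d\ll d^{1/2}$, every consistent ensemble of fixed size fitted in advance selects the best candidate, although some consistent surrogate selects the worst.

## 2 METHOD

### 2.1 Single-Index Framework

We observe $Y_i=h(w_\star^\top X_i)$ at $n$ independent inputs, where $\|w_\star\|=1$ and $h$ is unknown and strictly increasing. Smaller values are better. Identify $w_\star^\perp$ with $\mathbb R^{d-1}$ and write

$$X_i=U_iw_\star+Z_i,\qquad Z_i\sim\mathcal N(0,I_{d-1}).$$

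The latent score $U_i$ is independent of $Z_i$. It has a fixed density $p$ satisfying $p(u)\le C_0e^{-|u|/C_0}$ for some $C_0$. The standard normal density $p=\varphi$ gives the noiseless Gaussian model of the OPBO paper.

Relabel the observations so that $U_1<\dots<U_n$. Let $U$ be this vector and $Z$ the matrix with rows $Z_i^\top$. The matrix $Z$ is still standard Gaussian and independent of $U$. We call $m=n-d$ the *surplus*.

The pool consists of $N$ independent $\mathcal N(0,I_d)$ candidates, independent of the data. We write them as $X_j^{\rm c}=U_j^{\rm c}w_\star+Z_j^{\rm c}$, with $U_1^{\rm c}<\dots<U_N^{\rm c}$. All limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$.

### 2.2 Order-Preserving Surrogates

**Definition 1 (Order-Preserving Surrogates).** The cost $x\mapsto v^\top x$ is an *OP surrogate* if $v$ belongs to

$$\mathcal V=\{v\in\mathbb R^d:\ v^\top X_1<\dots<v^\top X_n\}.$$

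This is the order-preserving relation of OPBO, restricted to the sample. An intercept affects no comparison and is omitted.

**Proposition 2 (Observational Equivalence).** *The following are equivalent:*

1. *$v\in\mathcal V$.*
2. *Some strictly increasing $\tilde h$ satisfies $Y_i=\tilde h(v^\top X_i)$ for all $i$.*
3. *The Pairwise loss, or equivalently the ListMLE loss, of the score $-tv^\top x$ tends to zero as $t\to\infty$.*

Thus, when the link is unknown, the numerical values cannot rule out any member of $\mathcal V$ either.

### 2.3 Selection and Acquisition

A candidate is *selectable* if it has strictly the smallest cost in the pool under some OP surrogate. This can be checked by one linear program. The selection is *forced* if only the best candidate is selectable.

With zero improvement margin, the OPBO acquisition $\alpha_{\rm rank}(x)$ is positive exactly when some ensemble member ranks $x$ ahead of every observed point. We call $x$ *viable* if an ensemble of OP surrogates can do this, that is, if $v^\top x<v^\top X_1$ for some $v\in\mathcal V$.

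## 3 THEORETICAL ANALYSIS

We first express selection through a random polyhedron. We then determine its projections and convert them into selection probabilities. Proofs are in Appendix B.

### 3.1 What a Forced Selection Requires

**Definition 3 (Worst-Case Selection Failure Curve).** Let $K_{\max}$ be the largest true rank of a selectable candidate. For $1\le g<N$, set

$$\Psi_{\max}(g)=\mathbb P(K_{\max}>g),$$

where the probability is over the data and the pool.

The selection is forced with probability $1-\Psi_{\max}(1)$. Normalizing surrogates as $v=w_\star+b$ with $b\perp w_\star$ leads to

$$\mathcal M=\{y\in\mathbb R^n:y_1\le\dots\le y_n\},\qquad \mathcal P=\{b:U+Zb\in\mathcal M\},\qquad H(\theta)=\sup_{b\in\mathcal P}\theta^\top b.$$

The polyhedron $\mathcal P$ has the origin in its interior. Candidate $j$ receives the cost $U_j^{\rm c}+b^\top Z_j^{\rm c}$. What matters is therefore the image of $\mathcal P$ under an independent Gaussian matrix.

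### 3.2 A High-Dimensional Ball of Ambiguity

Let $B$ be a two-sided standard Brownian motion. Chernoff's distribution is the law of the maximizer of $B(s)-s^2$. Its variance is $\chi\approx0.26356$.

**Definition 4 (Order Difficulty).** Let $q$ be the quantile function of $p$, that is, the population ordered performance curve of the latent score. Define

$$\mathcal D_{\rm ord}(p)=\Big(4\chi\int_{\mathbb R}p(z)^{1/3}dz\Big)^{3/2}=\Big(4\chi\int_0^1q'(r)^{2/3}dr\Big)^{3/2},\qquad \rho_n=\mathcal D_{\rm ord}(p)\frac{\sqrt d}{m}. \tag{1}$$

For Gaussian inputs,

$$c_\star:=\mathcal D_{\rm ord}(\varphi)=3^{3/4}\sqrt{2\pi}\,(4\chi)^{3/2}\approx6.185.$$

Among densities on a fixed interval, Jensen's inequality shows that the uniform density, whose curve is linear, has the largest difficulty.

We work in the regime

$$\log n\ll m\ll n. \tag{2}$$

Events hold *overwhelmingly* if, for some $\kappa>0$, their conditional failure probability given $U$ is at most $e^{-\kappa m}$ with probability tending to one. This property is preserved by finite intersections.

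**Theorem 5 (Ball of Ambiguity).** *Assume (2), and fix $\epsilon\in(0,1)$ and $k\ge1$. Each of the following holds overwhelmingly.*

*(a) $\mathcal V=\{s(w_\star+b):s>0,\ b\in\operatorname{int}\mathcal P\}$.*

*(b) For a unit vector $\theta\perp w_\star$ independent of the data, $|mH(\theta)-\mathcal D_{\rm ord}(p)|\le\epsilon$.*

*(c) For an independent standard Gaussian matrix $G\in\mathbb R^{k\times(d-1)}$,*

$$(1-\epsilon)\rho_n\mathbb B^k\subseteq G\mathcal P\subseteq(1+\epsilon)\rho_n\mathbb B^k, \tag{3}$$

*where $\mathbb B^k$ is the Euclidean unit ball.*

To first order, OP surrogates can move the scores of $k$ fresh candidates by any vector of length at most $\rho_n$, and by no other.

### 3.3 From the Ball to Candidate Selection

For $u_1<\dots<u_{g+1}$, define

$$T(u_1,\dots,u_{g+1})=\min_{x\in\mathbb R}\Big\{(u_{g+1}-x)^2+\sum_{i=1}^g(x-u_i)_+^2\Big\}^{1/2}. \tag{4}$$

This is the smallest Euclidean change that brings the last score to the front. Write $T_g=T(U_1^{\rm c},\dots,U_{g+1}^{\rm c})$. In particular, $T_1=(U_2^{\rm c}-U_1^{\rm c})/\sqrt2$.

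**Theorem 6 (Worst-Case Selection).** *Assume (2) and $\log N\ll m$. Fix $g<N$ and $\epsilon\in(0,1)$. With probability tending to one,*

$$T_g<(1-\epsilon)\rho_n\ \Longrightarrow\ K_{\max}>g\ \Longrightarrow\ T_g\le(1+\epsilon)\rho_n.$$

**Corollary 7 (Square-Root Threshold).** *Let $c=\mathcal D_{\rm ord}(p)$ and $\lambda\in(0,\infty)$, and fix $g$.*

*(a) If $N>g$ is fixed and $m/\sqrt d\to\lambda$, then $\Psi_{\max}(g)\to\mathbb P(T_g<c/\lambda)$. For $N=2$,*

$$\mathbb P(\text{the selection is forced})\to2\Phi(-c/\lambda). \tag{5}$$

*(b) If $N\to\infty$, $\log N\ll d$ and $m/\sqrt{d\log N}\to\lambda$, then*

$$\Psi_{\max}(g)\to\mathbb P\big(T(\log\Gamma_1,\dots,\log\Gamma_{g+1})<\sqrt2\,c/\lambda\big),$$

*where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$. In particular,*

$$\mathbb P(\text{the selection is forced})\to e^{-2c/\lambda}. \tag{6}$$

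*In either case, $\Psi_{\max}(g)\to0$ if the normalized surplus tends to infinity, and $\Psi_{\max}(g)\to1$ if its upper limit is at most zero.*

In the proportional regime $d/n\to\gamma<1$ of the OPBO paper, the selection from any subexponential pool is therefore forced with probability tending to one. The entire transition takes place at $\gamma=1$.

Selectability is invariant under invertible affine maps of the inputs. Hence Corollary 7 holds with $c=c_\star$ whenever the inputs and candidates share any nondegenerate Gaussian law.

## 4 FURTHER CONSEQUENCES

Throughout this section, $p=\varphi$.

### 4.1 Ensembles and Acquisition

OPBO reads uncertainty from disagreement among finitely many surrogates. That disagreement can vanish while the data still permit every ordering of the pool.

**Proposition 8 (Early Unanimity).** *Fix $N$ and let $d^{1/3}\ll m\ll d^{1/2}$. Let $v_1,\dots,v_M\in\mathcal V$ be chosen from the data and auxiliary randomness, without access to the pool, where $\log M\ll m^3/d$. With probability tending to one, all $M$ members order the pool correctly, and yet each of its $N!$ orderings is induced by some OP surrogate.*

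Correct prediction and forced selection thus occur on different scales. The proof shows that every OP surrogate is within angle $O(\sqrt d/m^{3/2})$ of $w_\star$. Combined with Cauchy–Schwarz, that bound would force the selection only for $m\gg d^{2/3}$. The exponent $1/2$ comes from the shape of $\mathcal P$.

Viability compares a candidate with the incumbent, which is itself one of the points defining $\mathcal P$. Its threshold is slightly earlier and is sharp.

**Theorem 9 (Acquisition Threshold).** *Suppose $m/\sqrt{d/(2\log d)}\to\lambda\in(0,\infty)$. A fresh $\mathcal N(0,I_d)$ candidate is viable with probability tending to one if $\lambda<c_\star$, and to zero if $\lambda>c_\star$.*

### 4.2 Noisy Orders and Reliable Labels

The same constant decides when the ranking losses can be driven to zero in the noisy model.

**Corollary 10 (Noise Threshold).** *Assume (2), and let $Y_i=h(w_\star^\top X_i+\varepsilon_i)$ with independent $\varepsilon_i\sim\mathcal N(0,\sigma_n^2)$ and $\sigma_n>0$. The probability that some affine score reproduces the observed order tends to one if $\limsup m\sigma_n<c_\star$, and to zero if $\liminf m\sigma_n>c_\star$.*

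For $1/d\ll\sigma\ll1/\log d$, exact order preservation therefore ends at $n=d+(c_\star+o(1))/\sigma$.

Our last consequence concerns the model of Hopkins et al. (2020), in which a learner may abstain but must never err.

**Corollary 11 (Reliable Labels).** *Fix $z\in\mathbb R$. Suppose a learner sees the signs and all pairwise comparisons of $w_\star^\top X_i-z$, and that $m/\sqrt d\to\lambda\in(0,\infty)$. The probability that all consistent affine functions give a fresh $\mathcal N(0,I_d)$ input the same sign tends to*

$$\Phi(z-c_\star/\lambda)+\Phi(-z-c_\star/\lambda).$$

For Gaussian inputs and a fixed abstention probability $\epsilon$, this replaces their sample bound $\widetilde O(d/\epsilon)$ by $d+O(\sqrt d/\epsilon)$. It also gives the exact limiting coverage of the best reliable learner.

## 5 CONCLUSION

In the noiseless Gaussian single-index model, order determines a selection after $\Theta(\sqrt{d\log N})$ more evaluations than affine values need. The ambiguity left in the candidate scores is asymptotically a ball, whose radius is set by the surplus and the latent ordered performance curve. This radius gives the worst-case selection failure curve, the threshold for rank-based acquisition, and the noise level at which exact order preservation fails.

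**AI use statement.** This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## REFERENCES

D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3(3), 2014. arXiv:1303.6672.

Anonymous. OPBO: Order-preserving Bayesian optimization. Submitted to ICLR 2027, 2026.

O. Bodini. The active ranking algorithm of Jamieson and Nowak: Exact constant, Poisson zero cells, and the refutation of the $O(d\log n)$ bound. arXiv:2612.05600, 2026.

E. J. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 48(1), 2020.

T. M. Cover. The number of linearly inducible orderings of points in $d$-space. *SIAM Journal on Applied Mathematics*, 15(2), 1967.

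T. Godland, Z. Kabluchko, and C. Thäle. Random cones in high dimensions II: Weyl cones. *Mathematika*, 68, 2022.

P. Groeneboom. Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electronic Journal of Probability*, 16, 2011. arXiv:1011.0028.

M. Hopkins, D. Kane, and S. Lovett. The power of comparisons for actively learning linear classifiers. In *NeurIPS*, 2020. arXiv:1907.03816.

K. G. Jamieson and R. D. Nowak. Active ranking using pairwise comparisons. In *NeurIPS*, 2011.

D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

C. Malherbe, E. Contal, and N. Vayatis. A ranking approach to global optimization. In *ICML*, 2016.

M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28(4), 2000.

H. Q. Nguyen, V. K. Goyal, and L. R. Varshney. Frame permutation quantization. *Applied and Computational Harmonic Analysis*, 31, 2011.

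Z. Pan, Y. Xia, and C. S. Chan. When do rankings beat signs? Gradient direction recovery under even nuisance. arXiv:2611.26055, 2026.

C.-H. Zhang. Risk bounds in isotonic regression. *Annals of Statistics*, 30(2), 2002.

Y. Zhang. Interpolation and separability thresholds of Bradley–Terry regression on comparison graphs. arXiv:2612.03258, 2026.

## A RELATED WORK

The model, the losses, the acquisition and the selection failure curve are taken from the OPBO paper. Viability is the sampling criterion of RankOpt (Malherbe et al., 2016). The closest results on forced predictions are the inference-dimension bounds of Kane et al. (2017) and Hopkins et al. (2020). They cover far more distributions than ours, but do not identify the leading constant or the transition window. Jamieson & Nowak (2011) count undetermined comparisons when the ranking is uniform among the realizable ones. Bodini (2026) studies their algorithm for many items through Poisson zero cells. Nguyen et al. (2011) and Pan et al. (2026) study the accuracy of a direction reconstructed from ranks.

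Cover (1967) counted linearly inducible orders, and Godland et al. (2022) analyzed the associated random cones in high dimension, without a planted direction. Y. Zhang (2026) expresses separability on comparison graphs through conic intrinsic volumes and evaluates the threshold for many disjoint copies of a fixed graph. Corollary 10 treats one complete ranking with vanishing noise, where the relevant statistical dimension is $o(n)$.

Our conic reduction follows Candès & Sur (2020) in adjoining a signal direction to a cone and applying the theory of Amelunxen et al. (2014). The level-set description of isotonic regression is classical. So are its cube-root asymptotics for a fixed signal (Meyer & Woodroofe, 2000; C.-H. Zhang, 2002). Lemma 12 is the version we need, for random unbounded signals of varying amplitude. The passage from widths to a ball is the net argument of Milman's proof of Dvoretzky's theorem.

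## B PROOFS

We use three known facts.

**(F1) Gaussian concentration.** If $f\ge0$ is 1-Lipschitz and $\xi$ is standard Gaussian, then for $x\ge0$,

$$\mathbb P\big(|f(\xi)-(\mathbb Ef(\xi)^2)^{1/2}|>1+x\big)\le2e^{-x^2/2}.$$

This combines concentration about the mean with $\operatorname{Var}f(\xi)\le1$.

**(F2) Conic phase transition** (Amelunxen et al., 2014, Theorems 6.1 and 7.1). For a closed convex cone $\mathcal K\subseteq\mathbb R^n$, let $\delta(\mathcal K)=\mathbb E\|\Pi_{\mathcal K}\xi\|^2$, where $\Pi$ denotes Euclidean projection. Let $L$ be a uniformly random subspace of fixed dimension, and let $x>0$. Except with probability at most $4\exp\{-\kappa_0x^2/(\delta(\mathcal K)+x)\}$, where $\kappa_0>0$ is universal:

- if $\operatorname{codim}L\ge\delta(\mathcal K)+x$, then $\mathcal K\cap L=\{0\}$;
- if $\operatorname{codim}L\le\delta(\mathcal K)-x$, then $\mathcal K\cap L\ne\{0\}$.

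The same paper gives $\delta(\mathcal M)=\sum_{i\le n}1/i$.

**(F3) Parabolic drift** (Groeneboom, 2011, Lemmas 2.1 and 2.4). We have $\mathbb E\max_s\{B(s)-s^2\}=3\chi$, with $\chi\approx0.26355964$. By Brownian scaling, $\mathbb E\max_s\{B(s)-\beta s^2\}=3\chi\beta^{-1/3}$ for $\beta>0$.

### B.1 Proof of Proposition 2

The first two statements are equivalent by piecewise linear interpolation. The Pairwise loss averages $\log(1+e^{-tv^\top(X_j-X_i)})$ over $i<j$. The ListMLE loss sums $\log(1+\sum_{j>i}e^{-tv^\top(X_j-X_i)})$ over $i$. Either tends to zero exactly when $v^\top(X_j-X_i)>0$ for all $i<j$. □

### B.2 Isotonic Asymptotics

For $\mu\in\mathcal M$ and $\zeta\in\mathbb R^n$, define

$$F(\mu,\zeta)=\|\zeta\|^2-\operatorname{dist}^2(\mu+\zeta,\mathcal M).$$

This function is jointly homogeneous of degree two. Its gradient in $\zeta$ is $2u$, where $u=\Pi_{\mathcal M-\mu}\zeta$. Since $0\in\mathcal M-\mu$, we have $\zeta^\top u\ge\|u\|^2$, and so $F=2\zeta^\top u-\|u\|^2\ge\|u\|^2$. It follows that $\sqrt{F(\mu,\cdot)}$ is 1-Lipschitz.

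**Lemma 12 (Cube-Root Limit).** *Let $\log n\ll\ell\ll n$ and $t=\sqrt{\ell^3/n}$. Let $\zeta$ be standard Gaussian and independent of $U$. Then*

$$\frac{\mathbb E[F(tU,\zeta)\mid U]}{\ell}\longrightarrow A:=3\cdot2^{4/3}\chi\int p^{1/3}\qquad\text{in }L^1.$$

*Proof.* **Level sets.** Put $y=tU+\zeta$ and $\hat y=\Pi_{\mathcal M}y$. Coordinatewise integration gives

$$F(tU,\zeta)=2\int_{\mathbb R}\sum_i\big(\mathbf 1\{\hat y_i>a\}-\mathbf 1\{tU_i>a\}\big)(y_i-a)\,da.$$

For every final segment $I=\{k+1,\dots,n\}$, optimality of $\hat y$ gives $\sum_I(y_i-\hat y_i)\le0$. Equality holds for $I_a=\{i:\hat y_i>a\}$, because $\hat y-\eta\mathbf 1_{I_a}\in\mathcal M$ for small $\eta>0$. Hence

$$\sum_I(y_i-a)\le\sum_I(\hat y_i-a)\le\sum_{I_a}(\hat y_i-a)=\sum_{I_a}(y_i-a).$$

Substituting $a=tz$, we obtain $F(tU,\zeta)=2t\int W(z)\,dz$, where

$$W(z)=\max_{0\le k\le n}\sum_i\big(\mathbf 1\{i>k\}-\mathbf 1\{U_i>z\}\big)\big(\zeta_i+t(U_i-z)\big)\ge0. \tag{7}$$

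For an integer $j$, let $D_z(j)$ be the sum of the distances from $z$ to the $|j|$ nearest scores on one side. We use the right side for $j>0$ and the left for $j<0$, and allow only those $j$ for which enough scores exist. Given $U$, the variable $W(z)$ has the law of $\max_j\{B(j)-tD_z(j)\}$.

Set $\tau=\ell/n$ and $J_n(z)=(t/\ell)\,\mathbb E[W(z)\mid U]$. Since $t/\ell=\sqrt\tau$, Brownian scaling yields

$$\frac{\mathbb E[F(tU,\zeta)\mid U]}{\ell}=2\int J_n(z)\,dz,\qquad J_n(z)=\mathbb E_B\max_j\{B(\tau j)-\tau\ell D_z(j)\}. \tag{8}$$

**An envelope.** For $r>0$, let $\nu$ count the scores within distance $r$ of $z$. Then $D_z(j)\ge r(|j|-\nu)_+$, so the drift in (8) at $s=\tau j$ is at least $\ell r(|s|-\tau\nu)_+$. On the positive side the maximum is therefore at most

$$\max_{0\le s\le\tau\nu}B(s)+\sup_{s\ge0}\{B(\tau\nu+s)-B(\tau\nu)-\ell rs\}.$$

This has mean at most $\sqrt{\tau\nu}+1/(2\ell r)$. Adding the same bound for the negative side gives

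$$\|J_n(z)\|_{L^2}\le2\Big(\ell\int_{z-r}^{z+r}p\Big)^{1/2}+\frac1{\ell r}. \tag{9}$$

We treat three ranges of $z$, with constants $C$ depending only on $p$.

For $|z|\le\ell/2$, take $r=(1+z^2)/\ell\le1+|z|/2$. The tail assumption gives

$$\|J_n(z)\|_{L^2}\le C/(1+z^2). \tag{10}$$

For $\ell/2<|z|\le n$, take $r=|z|/2$. The bound becomes $C\sqrt\ell\,e^{-|z|/(4C_0)}+2/(\ell|z|)$. Its integral over this range is at most $o(1)+4(\log n)/\ell=o(1)$.

For $|z|>n$, equation (7) gives $W(z)\le\sum_i(|\zeta_i|+t|U_i|-t|z|)_+$. Let $S\sim p$ be independent of $\zeta_1$. Since $1/t\le\sqrt n$,

$$\int_{|z|>n}\mathbb EJ_n(z)\,dz\le\ell^2\,\mathbb E\big(\sqrt n|\zeta_1|+|S|-n\big)_+^2=o(1).$$

**The local limit.** For almost every $z$, the distribution function of $p$ has derivative $p(z)$. Fix such a point. If $p(z)=0$, then (9) with $r=R/\ell$ gives $\limsup\|J_n(z)\|_{L^2}\le1/R$ for every $R$, so $J_n(z)\to0$.

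Suppose $p(z)>0$. For $x>0$, the number of scores in $(z,z+x/\ell]$ is binomial, with mean asymptotic to $xp(z)/\tau\to\infty$. Hence $\ell$ times the distance to the $\lceil s/\tau\rceil$-th score on the right converges in probability to $s/p(z)$. By monotonicity the convergence is locally uniform in $s$. The left side is identical. Summing these distances shows that

$$Q_n(s):=\tau\ell D_z(s/\tau)\longrightarrow\frac{s^2}{2p(z)}$$

in probability, uniformly over the points of $\tau\mathbb Z$ in any compact interval.

On each side, $Q_n(s)/|s|$ is nondecreasing in $|s|$. With probability tending to one, therefore, $Q_n(s)\ge|s|/(4p(z))$ at all admissible $|s|\ge2$. On this event, restricting the maximum in (8) to $|s|\le R$, for $R\ge2$, changes its expectation by at most

$$\mathbb E\sup_{|s|\ge R}\Big(B(s)-\frac{|s|}{4p(z)}\Big)_+,$$

which tends to zero as $R\to\infty$. On $[-R,R]$ the drift converges uniformly and the mesh $\tau$ tends to zero. By (F3),

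$$J_n(z)\xrightarrow{p}\mathbb E\max_s\Big\{B(s)-\frac{s^2}{2p(z)}\Big\}=3\chi(2p(z))^{1/3}.$$

By (10), this convergence also holds in $L^1$, and dominated convergence applies on $|z|\le\ell/2$. The other two ranges contribute $o(1)$. Substitution in (8) proves the lemma. □

### B.3 Proof of Theorem 5

Write $c=\mathcal D_{\rm ord}(p)$. From (1), $c=2(A/3)^{3/2}$.

**Orientation.** Suppose $v\in\mathcal V$ and $v^\top w_\star\le0$. Then $b=v-(v^\top w_\star)w_\star$ also lies in $\mathcal V$, so $Zb$ is a nonzero element of $\mathcal M$. The column space of $Z$ is uniformly random with codimension $m+1$, while $\delta(\mathcal M)=o(m)$. By (F2), overwhelmingly no such $v$ exists. Rescaling the members of $\mathcal V$ proves (a).

**Reduction to a cone.** Given $U$, the law of $H(\theta)$ is the same for all unit vectors $\theta$, so take $\theta=e_1$. Let $\omega$ be the first column of $Z$, and let $L$ be the span of the others. Then $L$ is uniformly random, has codimension $m+2$, and is independent of $(U,\omega)$. Fix $\alpha>0$ and set

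$$y=U+\frac\alpha m\,\omega,\qquad \mathcal K=\{\mu-ty:\mu\in\mathcal M,\ t\ge0\}.$$

The cone $\mathcal K$ is polyhedral, hence closed. The projection of $\mathcal P$ onto its first coordinate is a closed interval containing zero. Thus $H(e_1)\ge\alpha/m$ exactly when $y+L$ meets $\mathcal M$. Almost surely,

$$\begin{aligned}H(e_1)\ge\alpha/m\ &\Longrightarrow\ \mathcal K\cap L\ne\{0\},\\ \mathcal K\cap L\ne\{0\}\ \text{ and }\ \mathcal M\cap L=\{0\}\ &\Longrightarrow\ H(e_1)\ge\alpha/m.\end{aligned} \tag{11}$$

For the first implication, if $l\in L$ and $y+l\in\mathcal M$, then $l\in\mathcal K$. If this $l$ is zero, then $y$, whose coordinates are almost surely distinct, is interior to $\mathcal M$, and $\mathcal K=\mathbb R^n$. For the second, a nonzero $l=\mu-ty\in L$ must have $t>0$, and then $y+l/t\in\mathcal M$.

**Projection onto the cone.** Let $\xi$ be an independent standard Gaussian vector. Then $\|\Pi_{\mathcal K}\xi\|^2/m=\sup_{r\ge0}f_n(r)$, where

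$$f_n(r)=\frac{\|\xi\|^2-\operatorname{dist}^2(\xi+ty,\mathcal M)}{m},\qquad t=r\sqrt{m^3/n}.$$

The function $f_n$ is concave. Fix $r>0$, and put $s=t\alpha/m=\alpha r\sqrt{m/n}$, which tends to zero. The vector $\zeta=(\xi+s\omega)/\sqrt{1+s^2}$ is standard Gaussian and independent of $U$, and

$$mf_n(r)=(1+s^2)\,F\Big(\frac{tU}{\sqrt{1+s^2}},\zeta\Big)-s^2\|\omega\|^2-2s\,\omega^\top\xi.$$

We divide by $m$ and consider the three terms in turn.

- Apply Lemma 12 with $\ell=m\{r^2/(1+s^2)\}^{1/3}$, and then (F1) to $\sqrt F$ conditionally on $U$. The first term is overwhelmingly within any fixed tolerance of $Ar^{2/3}$.
- We have $s^2\|\omega\|^2/m=\alpha^2r^2\|\omega\|^2/n$, which concentrates at $\alpha^2r^2$ with failure probability $e^{-\Omega(n)}$.
- Given $\omega$ with $\|\omega\|^2\le2n$, the last term is centered Gaussian with variance $O(1/m)$.

Consequently, for each fixed $r>0$, the value $f_n(r)$ is overwhelmingly within any fixed tolerance of

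$$f(r)=Ar^{2/3}-\alpha^2r^2.$$

This function has the unique maximizer $r_0=(A/(3\alpha^2))^{3/4}$, and $f(r_0)=2(A/3)^{3/2}/\alpha=c/\alpha$.

For $0<\eta<r_0$, overwhelmingly $f_n(r_0)>f_n(r_0\pm\eta)$. Concavity then gives

$$f_n(r_0)\le\sup_{r\ge0}f_n(r)\le2f_n(r_0)-\min\{f_n(r_0-\eta),f_n(r_0+\eta)\}.$$

Taking $\eta$ small shows that $\|\Pi_{\mathcal K}\xi\|^2/m$ is overwhelmingly within any fixed tolerance of $c/\alpha$.

**The width.** By Markov's inequality, overwhelmingly the last event has probability at least $1/2$ given $(U,\omega)$. By (F1), the event $\big|\|\Pi_{\mathcal K}\xi\|-\sqrt{\delta(\mathcal K)}\big|\le3$ has conditional probability greater than $1/2$. The two events therefore intersect. Hence $\delta(\mathcal K)/m$ is overwhelmingly within any fixed tolerance of $c/\alpha$.

Now apply (F2) conditionally on $(U,\omega)$, with $x$ a small multiple of $m$. If $\alpha>c$, then overwhelmingly $\mathcal K\cap L=\{0\}$. If $\alpha<c$, then overwhelmingly $\mathcal K\cap L\ne\{0\}$ and $\mathcal M\cap L=\{0\}$. Together with (11), this proves (b).

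**The ball.** The support function of the polyhedron $G\mathcal P$ at a unit vector $u$ is $H(G^\top u)$. The vector $G^\top u$ is standard Gaussian and independent of the data. By (b) and concentration of its norm, for any fixed $\eta\in(0,1)$, overwhelmingly

$$|H(G^\top u)-\rho_n|\le\eta\rho_n.$$

Impose this on a finite $\eta$-net of the unit sphere of $\mathbb R^k$ that contains $\pm e_1,\dots,\pm e_k$. Then $R=\sup_{x\in G\mathcal P}\|x\|$ is finite, and $R\le(1+\eta)\rho_n+\eta R$. In every unit direction the support function is at least $(1-\eta)\rho_n-\eta R$. For small $\eta$, these two bounds give (3). □

### B.4 Proof of Theorem 6

Let $\mathcal O=\{s\in\mathbb R^{g+1}:s_{g+1}<s_i\text{ for all }i\le g\}$. Fixing $s_{g+1}=x$ and minimizing over the other coordinates shows that $T(u)=\operatorname{dist}(u,\mathcal O)$. As a function of $u_{g+1}$, this distance is convex, zero at $u_1$, and positive beyond $u_1$. It is therefore strictly increasing on $(u_1,\infty)$.

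For $j>g$, let $u^{(j)}=(U_1^{\rm c},\dots,U_g^{\rm c},U_j^{\rm c})$, and let $G_j$ have rows $Z_1^{\rm c},\dots,Z_g^{\rm c},Z_j^{\rm c}$. Each $G_j$ is standard Gaussian and independent of the data. Since $\log N\ll m$, a union bound conditional on $U$ shows that, with probability tending to one, Theorem 5(a) holds and (3) holds for every $G_j$. On this event,

$$K_{\max}>g\iff u^{(j)}+G_j\mathcal P\text{ meets }\mathcal O\text{ for some }j>g.$$

The forward direction is immediate. For the converse, $\mathcal O$ is open, so a witness $b$ can be perturbed into $\operatorname{int}\mathcal P$ so that no candidates tie. The resulting surrogate selects a candidate outside the best $g$.

If $T_g<(1-\epsilon)\rho_n$, the inner ball in (3) supplies a witness for $j=g+1$. If a witness exists for some $j$, the outer ball gives $T_g\le T(u^{(j)})\le(1+\epsilon)\rho_n$. □

### B.5 Proof of Corollary 7

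Both scalings satisfy (2) and $\log N\ll m$.

In (a), $\rho_n\to c/\lambda$. The variable $T_g$ has no atoms, because it is strictly increasing in its last argument, which has a conditional density. Theorem 6 gives the limit. For $N=2$, $T_1$ is the absolute value of a standard normal variable, which gives (5).

In (b), we use the classical limit for Gaussian extremes: for suitable constants $b_N$,

$$\big(\sqrt{2\log N}\,(U_i^{\rm c}+b_N)\big)_{i\le g+1}\ \xrightarrow{\ d\ }\ (\log\Gamma_i)_{i\le g+1}.$$

The function $T$ is continuous, positively homogeneous and invariant under a common shift. The limit of $\sqrt{2\log N}\,T_g$ has no atoms, for the same reason as before. Since $\sqrt{2\log N}\,\rho_n\to\sqrt2c/\lambda$, Theorem 6 gives the stated curve. The variable $\log(\Gamma_2/\Gamma_1)$ is unit exponential, which gives (6).

Adding observations can only shrink $\mathcal V$, so $\Psi_{\max}(g)$ is nonincreasing in $n$. The final assertions follow by letting $\lambda\to\infty$ and $\lambda\to0$. □

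### B.6 Proof of Proposition 8

Here $\rho_n\to\infty$. By Theorem 5 with $k=N$, the attainable score vectors contain a neighborhood of the origin with probability tending to one. They then realize every ordering.

Next apply (3) with $k=1$, followed by Markov's inequality. For some $\kappa>0$, with probability tending to one, the data satisfy $\mathbb P_G(H(G^\top)>2\rho_n)\le e^{-\kappa m}$. Every nonzero $b\in\mathcal P$ then satisfies

$$\Phi(-2\rho_n/\|b\|)=\mathbb P_G(Gb>2\rho_n)\le e^{-\kappa m}.$$

Since $-\Phi^{-1}(e^{-\kappa m})\sim\sqrt{2\kappa m}$, it follows that

$$\sup_{b\in\mathcal P}\|b\|\le C\sqrt d/m^{3/2}.$$

Normalize the members as $v_l=w_\star+b_l$. Given the data and the members, the $MN$ errors $b_l^\top Z_j^{\rm c}$ are centered Gaussian with variance at most $C^2d/m^3$. Their largest absolute value is $O_p\big(\sqrt{d\log(2MN)/m^3}\big)=o_p(1)$. The smallest gap in the pool is positive and has a fixed law, so all members order the pool correctly with probability tending to one. □

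### B.7 Proof of Theorem 9

We first extend the outer ball in (3) to a few observed points.

**Lemma 13 (Observed Points Near a Level).** *Assume (2) and $p=\varphi$. Fix $k\ge1$, $\epsilon>0$ and $z\in[-\infty,\infty)$. Let $I$ index the $k$ scores just above $z$ and, if $z$ is finite, also the $k$ scores just below it. Let $Z^{\rm c}$ be an independent standard Gaussian vector. With probability tending to one,*

$$(b^\top Z^{\rm c})^2+\sum_{i\in I}(b^\top Z_i)^2\le(1+\epsilon)^2\rho_n^2\qquad\text{for all }b\in\mathcal P.$$

*Proof.* The set $I$ is well defined with probability tending to one. Delete the observations in $I$, leaving scores $U'$ and a polyhedron $\mathcal P'\supseteq\mathcal P$. Given all the scores, the matrix with rows $Z^{\rm c}$ and $(Z_i)_{i\in I}$ is standard Gaussian and independent of $\mathcal P'$. The conditional probability that the bound fails on $\mathcal P'$ is therefore a function $\psi(U')$. For a sorted independent sample $\widetilde U$ of size $n-|I|$, Theorem 5(c) gives $\mathbb E\psi(\widetilde U)\to0$.

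Let $\Delta$ be the Gaussian mass of the gap of $U'$ at $z$, taking the leftmost gap when $z=-\infty$. Then $n\Delta=O_p(1)$, and all deleted scores lie in this gap. Summing over their positions in the unsorted sample gives, for every fixed $R$,

$$\mathbb E[\psi(U');\,n\Delta\le R]\le\binom n{|I|}\Big(\frac Rn\Big)^{|I|}\mathbb E\psi(\widetilde U)\longrightarrow0.$$

Letting $R\to\infty$ proves the lemma. □

Write the fresh candidate as $U^{\rm c}w_\star+Z^{\rm c}$. On the event of Theorem 5(a), it is viable exactly when

$$H(Z_1-Z^{\rm c})>U^{\rm c}-U_1.$$

The right side is $(1+o_p(1))\sqrt{2\log d}$, and $\rho_n/\sqrt{2\log d}\to c_\star/\lambda$. It suffices to prove that $H(Z_1-Z^{\rm c})/\rho_n\to1$ in probability. We apply Lemma 13 with $z=-\infty$.

**Upper bound.** Every $b\in\mathcal P$ satisfies $b^\top Z_1\le b^\top Z_i+U_k-U_1$ for $i\le k$, and $U_k-U_1=o_p(1)$. Averaging over $i$ and using Cauchy–Schwarz gives, with probability tending to one,

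$$H(Z_1-Z^{\rm c})\le(1+\epsilon)(1+k^{-1/2})\rho_n+o_p(1).$$

**Lower bound.** By Theorem 5(c), with probability tending to one some $b\in\mathcal P$ has $-b^\top Z^{\rm c}\ge(1-\epsilon)\rho_n$. Lemma 13 then forces $|b^\top Z_1|\le2\sqrt\epsilon\,\rho_n$. Hence

$$H(Z_1-Z^{\rm c})\ge(1-\epsilon-2\sqrt\epsilon)\rho_n.$$

Letting $k\to\infty$ and $\epsilon\to0$ completes the proof. □

### B.8 Proof of Corollary 10

Write $\sigma=\sigma_n$, and append $\varepsilon_i/\sigma$ to $X_i$ as an extra coordinate. This gives a noiseless Gaussian model in dimension $d+1$, with surplus $m-1$ and direction $w'=(w_\star,\sigma)/\sqrt{1+\sigma^2}$. An affine score in the original variables reproduces the order exactly when the enlarged model has an OP surrogate with last coordinate zero.

The unit vector $\theta=(\sigma w_\star,-1)/\sqrt{1+\sigma^2}$ is orthogonal to $w'$. For $b\perp w'$, the last coordinate of $w'+b$ is $(\sigma-\theta^\top b)/\sqrt{1+\sigma^2}$. On the event of Theorem 5(a), the required surrogate therefore exists exactly when $\sigma<H(\theta)$. By Theorem 5(b), $mH(\theta)\to c_\star$ in probability. □

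### B.9 Proof of Corollary 11

Here $\rho_n\to c_\star/\lambda$. On the event of Theorem 5(a), the consistent functions are the positive multiples of $(w_\star+b)^\top x-z'$, where $b\in\operatorname{int}\mathcal P$ and $z'$ separates the costs of the negative and positive observations. Every such $b$ admits some $z'$.

Any such $z'$ lies between the average cost of the $k$ observations just below $z$ and that of the $k$ just above. The latent scores of these observations tend to $z$. By Lemma 13 and Cauchy–Schwarz, with probability tending to one,

$$|z'-z|\le2\rho_n/\sqrt k+o_p(1),$$

uniformly over all consistent functions. Since $k$ is arbitrary, $\sup|z'-z|\to0$ in probability.

By Theorem 5(c), the cost of a fresh input with latent score $U^{\rm c}$ ranges over an interval with endpoints $U^{\rm c}\pm c_\star/\lambda+o_p(1)$. Its sign is therefore determined with limiting probability $\mathbb P(|U^{\rm c}-z|>c_\star/\lambda)$, which is the stated expression. □

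## C LIMITATION

The results concern affine surrogates and independently sampled inputs that are Gaussian orthogonally to $w_\star$. They do not cover an adaptively collected history. A larger surrogate class, such as ReLU networks that can represent affine functions, has at least as many selectable candidates. Our lower bounds on $\Psi_{\max}$ carry over to such a class, but the upper bounds do not.

Forced selection is a zero-error requirement. As Proposition 8 shows, a learner that tolerates a small error probability needs a smaller surplus. With noise, we determine only whether an exactly order-preserving surrogate exists. Finally, the limits come without convergence rates, and the constant is derived for $m\ll d$, so it may be a rough guide in dimensions of a few hundred.
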